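# Near-Optimal Acceleration for Finite-Sum Compositional Optimization at Any Depth, with or without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objectives built by composing averages of smooth maps occur in risk-averse learning and in multistage models. Their sampled gradients are biased, and existing accelerated methods control the bias with large mini-batches. For two levels with $N$ components in total, Xu and Xu obtained the complexity $O((N+\kappa^{2.5})\log\frac1\varepsilon)$ under strong convexity, where $\kappa$ is the condition number. Their extension to $p$ levels uses batch sizes that carry a factor $4^p$, and they left the lower bound open.

We determine the complexity up to logarithmic factors, at every depth and under a weaker hypothesis. Let $\bar p=\min\{p,\sqrt N\}$. For strongly convex objectives the answer is $N+\bar p^{1/4}N^{3/4}\sqrt\kappa$. Thus depth costs a factor $p^{1/4}$, and the cost stops growing at $N+N^{7/8}\sqrt\kappa$. If the objective is only $\mu$-strongly star-convex and $\rho$-weakly convex, one further term appears, namely $\min\{\bar p^{1/3}(N\kappa)^{2/3},N\sqrt{\rho/\mu}\}$. Our lower bounds hold for individually smooth components and for all randomized algorithms.

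## 1 Introduction

The cost of a first-order method on a large data set depends on how well it uses the way the objective is assembled from the data. This is well understood for a plain average. Much less is known when averages are fed into other averages.

We study the $p$-level finite-sum compositional optimization problem (COP)

$$
\min_x\ H(x)\equiv f(x)+h(x),\qquad f=f_p\circ\cdots\circ f_1,\qquad f_k=\frac1{n_k}\sum_{j=1}^{n_k}f_{k,j}.\tag{1.1}
$$

The $f_{k,j}$ are smooth maps between Euclidean spaces, $f_p$ is scalar, and $h$ is closed, proper and convex with an available proximal mapping. Put $N=n_1+\dots+n_p$. One *oracle call* returns the value and the Jacobian of one component at one point. Complexity means the expected number of calls.

The main theorem of Xu and Xu [24] treats $p=2$ with convex $f$ and strongly convex $h$. We lower its complexity, weaken its convexity hypothesis, and let the depth be arbitrary. Two examples show the range of depths that we have in mind.

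**Example I: mean-variance minimization.** The sample variance of a loss is an average of functions of the sample mean. Penalizing it gives (1.1) with $p=2$ and $n_1=n_2$; see [14, 24]. The objective need not be convex even if the loss is.

**Example II: multistage dynamics.** Let a state evolve by $u\mapsto u+\frac1{pn}\sum_{j=1}^n b_{k,j}(u)$ at stage $k$, and let $f_p$ be a terminal cost. If all these functions have bounded first and second derivatives, the smoothness constant of $f$ stays bounded as $p$ grows. The dependence on $p$ at a fixed condition number then governs the cost.

### 1.1 Related work

**Single-level sums.** For convex components, Katyusha [1] accelerates SVRG [11] and attains $N+\sqrt{N\kappa}$, which is optimal [23]. Here and below in this subsection we omit logarithms. If only the average is convex, the complexity is $N+N^{3/4}\sqrt\kappa$ [2]. Zhou and Gu [28] gave a matching lower bound for linear-span methods under average smoothness. Under the Polyak–Łojasiewicz condition alone, Peng, Tang and Jia [17] showed that $N+\sqrt N\kappa$ cannot be improved.

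**Finite-sum COPs.** The two-level methods of [14, 10] need $N+\kappa^3$ calls. Xu and Xu [24] reduced this to $N+\kappa^{2.5}$ and obtained the same order for fixed $p$. CIVR [25] needs $N+\sqrt N\kappa$ calls when there is a single outer function. For finding stationary points, Zhang and Xiao [26] obtained a bound with a factor $p^4$. We know of no published result that identifies the dependence on $p$.

**Star-convex problems.** With full gradients, acceleration survives under star-convexity [9, 21], also in the presence of constraints [16]. The accelerated finite-sum results that we know use an interpolation condition [7] or similarity conditions [13, 20]; a lower curvature bound is also used in [20].

*Table 1. Complexity for (1.1), with logarithms omitted and $\bar p=\min\{p,\sqrt N\}$. The definitions of $\kappa$ vary somewhat between papers.*

| Method | Depth | Objective | Oracle calls |
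|---|---|---|---|
| Accelerated gradient | any | strongly convex | $N\sqrt\kappa$ |
| [14, 10] | 2 | strongly convex | $N+\kappa^3$ |
| SoCK [24] | fixed | strongly convex | $N+\kappa^{2.5}$ |
| CIVR [25] | 2, with $n_2=1$ | convex, quadratic growth | $N+\sqrt N\kappa$ |
| This paper (tight) | any | strongly convex | $N+\bar p^{1/4}N^{3/4}\sqrt\kappa$ |
| This paper (tight) | any | strongly star-convex | $N+\min\{\bar p^{1/3}(N\kappa)^{2/3},N\sqrt\kappa\}$ |

### 1.2 Our contributions

- First, we construct an unbiased gradient estimator whose variance bound has no extra factor of $p$ and whose cost is $O(\min\{p\log^2(2N),\sqrt N\})$. The first bound rests on a telescoping of variances across levels. The second holds however deep the composition is.
- Second, we give two methods that use this estimator and do not need convexity of $f$. For $p=2$ and convex $f$, the resulting exponent $3/4$ could be anticipated by combining [25] with Catalyst [15]. The points that go further are the dependence on the depth and the treatment of nonconvex compositions for every $\rho$.
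- Third, we prove lower bounds that match up to logarithms, simultaneously in $p$, $N$, $\kappa$ and $\rho$. In particular, for a strongly convex composition of $N$ maps with no averaging at all, the complexity is $N+N^{7/8}\sqrt\kappa$.

### 1.3 Notation and organization

Norms are Euclidean for vectors and spectral for matrices. A prime on a map denotes its Jacobian, and a map is $L$-smooth if its Jacobian is $L$-Lipschitz. We write $\phi_k=f_k\circ\dots\circ f_1$, with $\phi_0$ the identity, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In particular, they do not depend on $p$.

**Definition 1.** A random point $\bar x$ is a *stochastic $\varepsilon$-solution* if $\mathbb EH(\bar x)-H^*\le\varepsilon$, where $H^*=\min H$.

**Definition 2.** $H$ is *$\mu$-strongly star-convex* about $x^*$ if, for all $x\in\operatorname{dom}H$ and $t\in[0,1]$,
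$$H((1-t)x+tx^*)\le(1-t)H(x)+tH(x^*)-\tfrac\mu2t(1-t)\|x-x^*\|^2 .$$
It is *$\rho$-weakly convex* if $H+\frac\rho2\|\cdot\|^2$ is convex.

Section 2 states the methods and the main result, and Section 3 builds the estimator. Sections 4 and 5 analyze the two methods. Section 6 covers convex problems without strong convexity, and Section 7 proves the lower bounds.

## 2 The algorithms, the main complexity result, and an outline of the proof

**Assumption 2.1.** $H$ has a minimizer $x^*$ and is $\mu$-strongly star-convex about it, with $\mu>0$.

**Assumption 2.2.** Each $f_{k,j}$ is $L_k$-smooth and satisfies $\|f'_{k,j}\|\le B_k$, where $B_k>0$.

Let $\gamma_k=B_1\cdots B_k$ and $\gamma_0=1$, and put

$$
\Lambda=\gamma_p\sum_{k=1}^p\frac{L_k\gamma_{k-1}^2}{\gamma_k},\qquad \kappa=\frac\Lambda\mu .\tag{2.1}
$$

This is the usual smoothness constant of $f$, called $\ell_p$ in [24]. We assume $\kappa\ge1$.

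**Assumption 2.3.** $H$ is $\rho$-weakly convex, with $0\le\rho\le\Lambda$.

Assumption 2.3 is no restriction when $\rho=\Lambda$. The hypotheses of [24] imply ours with $\rho=0$.

Letting $t\to0$ and $t\to1$ in Definition 2 gives, for every $x\in\operatorname{dom}h$ and every $s\in\partial h(x)$,

$$
\langle\nabla f(x)+s,x-x^*\rangle\ge H(x)-H^*+\tfrac\mu2\|x-x^*\|^2,\tag{2.2}
$$
$$
H(x)-H^*\ge\tfrac\mu2\|x-x^*\|^2.\tag{2.3}
$$

Fix $x_0\in\operatorname{dom}h$ with $H(x_0)-H^*\le\Delta$, let $0<\varepsilon\le\Delta$, and set

$$
I=\lceil\log_2(2N)\rceil,\qquad \omega=\min\{pI^2,\sqrt N\},\qquad q=\omega/N\le1 .
$$

A *snapshot* at $\tilde x$ stores $\phi_k(\tilde x)$ and $f_k'(\phi_{k-1}(\tilde x))$ for all $k$. It costs $N$ calls. Lemma 3.4 will define an estimator $\mathcal G(x,\tilde x)$ of $\nabla f(x)$ that uses the snapshot.

Our first method is a proximal heavy-ball iteration [18] with random snapshot times as in [12].

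> **Algorithm 1: compositional heavy ball.** Input: $x_0,\mu,\theta$. Set $x_{-1}=\tilde x_0=x_0$ and take a snapshot. For $t=0,1,\dots$:
>
> 1. Draw $g_t=\mathcal G(x_t,\tilde x_t)$.
> 2. Let $x_{t+1}=\arg\min_x\big\{h(x)+\langle g_t,x\rangle+\frac{\mu(1+2\theta)}{2\theta^2}\big\|x-x_t-\frac{x_t-x_{t-1}}{1+2\theta}\big\|^2\big\}$.
> 3. With probability $q$, take a snapshot at $\tilde x_{t+1}=x_{t+1}$. Otherwise keep $\tilde x_{t+1}=\tilde x_t$.

The second method calls the first on proximal subproblems, as in [15, 16]. Its random coupling weight is a form of the continuized acceleration of [6, 21].

> **Algorithm 2: accelerated proximal point.** Set $\lambda=\max\{2\rho,\Lambda\sqrt q,\mu\}$, $\vartheta=\frac14\sqrt{\mu/\lambda}$ and $y_0=z_0=x_0$. For $s=0,1,\dots$:
>
> 1. Draw $\tau\in[0,1]$ with $\mathbb P(\tau>t)=(1-t)^{1/\vartheta}$, and let $x=y_s+\tau(z_s-y_s)$.
> 2. Let $y^\circ=\arg\min_y\{h(y)+\langle\nabla f(x),y\rangle+\frac{\Lambda+\lambda}2\|y-x\|^2\}$.
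> 3. Apply Algorithm 1 to $H+\frac\lambda2\|\cdot-x\|^2$, with the quadratic included in $h$ and with input $(y^\circ,\lambda/2,q/8)$. Let $y_{s+1}$ be the iterate after $\lceil24q^{-1}\ln(64\kappa)\rceil$ steps.
> 4. Let $z_{s+1}=\big(z_s+\vartheta x-\frac{2\vartheta\lambda}\mu(x-y_{s+1})\big)/(1+\vartheta)$.

**Theorem 2.1 (main result).** *Let $\bar p=\min\{p,\sqrt N\}$ and*

$$
\mathcal T=N+\bar p^{1/4}N^{3/4}\sqrt\kappa+\min\Big\{\bar p^{1/3}(N\kappa)^{2/3},\ N\sqrt{\rho/\mu}\Big\}.
$$

*Under Assumptions 2.1–2.3, one of Algorithms 1 and 2 finds a stochastic $\varepsilon$-solution with*
$$O\big(\mathcal T\log(2N)\log(2\kappa)\log(2\Delta/\varepsilon)\big)$$
*calls. Conversely, let $p\ge2$ and $n_1=\dots=n_p$. For an absolute constant $c$, every randomized algorithm needs $\Omega(\mathcal T/\log_2^c(2\kappa))$ calls in the worst case when $\varepsilon\le\Delta/(2\log_2^5(2\kappa))$.*

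For $p=2$ and in the notation of [24], we have $\Lambda=B_G^2L_F+B_FL_G$. The bound proved there is at least of order $N+\kappa^2$, and it is of order $N+\kappa^{2.5}$ when its smoothness constants are comparable. By Young's inequality, $\mathcal T=O(N+\kappa^2)$ for every $\rho$. It is polynomially smaller once $\kappa$ exceeds $\sqrt N$ by a polynomial factor.

**Outline of the proof.** We first bound the errors of two biased estimators and remove their bias by a randomized telescoping sum. Next we show that the friction in Algorithm 1 absorbs the variance, which gives the exponent $2/3$. Algorithm 1 then solves each subproblem of Algorithm 2 in a logarithmic number of passes. For the lower bounds, we hide each coordinate of a hard function until half of the inner components have been queried at suitable points.

## 3 Preparatory lemmas

In Lemmas 3.1–3.4 we may assume that $B_k=1$ for all $k$, so that $\Lambda=\sum_kL_k$. Indeed, replacing $f_{k,j}$ by $u\mapsto f_{k,j}(\gamma_{k-1}u)/\gamma_k$ achieves this and divides both $f$ and $\Lambda$ by $\gamma_p$. The final estimator is then multiplied by $\gamma_p$.

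Fix $x$ and $\tilde x$, and let $r=\|x-\tilde x\|$. The snapshot provides $\tilde u_k=\phi_k(\tilde x)$ and $J_k=f_k'(\tilde u_{k-1})$. Set $\tilde v_p=1$ and $\tilde v_{k-1}=J_k^\top\tilde v_k$.

**Lemma 3.1.** *Given points $u_0,\dots,u_{p-1}$, let $\bar v_p=1$ and $\bar v_{k-1}=f_k'(u_{k-1})^\top\bar v_k$. Then $\|\bar v_k\|\le1$ and*
$$\|\bar v_0-\nabla f(x)\|\le\min\Big\{2,\ \sum_{k=1}^pL_k\|u_{k-1}-\phi_{k-1}(x)\|\Big\}.$$
*In particular, $f$ is $\Lambda$-smooth.*

*Proof.* Both vectors are products of $p$ matrices of norm at most one. Exchange the factors one at a time. For the last claim, take $u_k=\tilde u_k$. ∎

The first estimator applies the compositional SVRG idea [14, 24] in a forward pass and then a backward pass. Let $\mathcal A_k,\mathcal B_k$ be independent batches of $b\ge2$ uniform indices, drawn with replacement. Starting from $u_0=x$ and $v_p=1$, compute

$$
\begin{aligned}
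u_k&=\tilde u_k+\frac1b\sum_{j\in\mathcal A_k}\big(f_{k,j}(u_{k-1})-f_{k,j}(\tilde u_{k-1})\big),\\
v_{k-1}&=\tilde v_{k-1}+\frac1b\sum_{j\in\mathcal B_k}\big(f'_{k,j}(u_{k-1})^\top v_k-f'_{k,j}(\tilde u_{k-1})^\top\tilde v_k\big).
\end{aligned}\tag{3.1}
$$

**Lemma 3.2.** *The recursion (3.1) uses $O(pb)$ calls, and $\mathbb E\|v_0-\nabla f(x)\|^2\le6\Lambda^2r^2/b$.*

*Proof.* Let $Y$ be the mean of $b\ge2$ independent copies of a vector $X$ with $\|X\|\le a$. Then $\mathbb E\|Y\|^2=\mathbb E\|X\|^2-(1-\frac1b)\operatorname{Var}X$, and therefore

$$
\operatorname{Var}Y\le\tfrac2b\big(a^2-\mathbb E\|Y\|^2\big).\tag{3.2}
$$

So a level can add variance only by shrinking the displacement that it passes on.

*Forward pass.* Let $r_k=\|u_k-\tilde u_k\|$, so that $r_k\le r_{k-1}\le r$. Given the earlier samples, $u_k$ has mean $f_k(u_{k-1})$. Since $f_k$ is nonexpansive, (3.2) with $a=r_{k-1}$ gives
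$$\mathbb E\|u_k-\phi_k(x)\|^2\le\mathbb E\|u_{k-1}-\phi_{k-1}(x)\|^2+\tfrac2b\,\mathbb E[r_{k-1}^2-r_k^2].$$
Summing yields $\mathbb E\|u_k-\phi_k(x)\|^2\le2r^2/b$ for every $k$. By Lemma 3.1 and Minkowski's inequality, $\mathbb E\|\bar v_0-\nabla f(x)\|^2\le2\Lambda^2r^2/b$.

*Backward pass.* Condition on the forward pass and let $e_k=\|v_k-\tilde v_k\|$. A summand in the second line of (3.1) equals
$$f'_{k,j}(u_{k-1})^\top(v_k-\tilde v_k)+\big(f'_{k,j}(u_{k-1})-f'_{k,j}(\tilde u_{k-1})\big)^\top\tilde v_k .$$
Its norm is at most $e_k+L_kr$. As $e_p=0$, induction gives $e_k+L_kr\le\Lambda r$. Hence $(e_k+L_kr)^2\le e_k^2+2L_k\Lambda r^2$.

The conditional mean of $v_{k-1}$ is $f_k'(u_{k-1})^\top v_k$, so (3.2) gives
$$\mathbb E\|v_{k-1}-\bar v_{k-1}\|^2\le\mathbb E\|v_k-\bar v_k\|^2+\tfrac2b\,\mathbb E[e_k^2-e_{k-1}^2+2L_k\Lambda r^2].$$
Thus $\mathbb E\|v_0-\bar v_0\|^2\le4\Lambda^2r^2/b$. The mean of $v_0$ given the forward pass is $\bar v_0$, so the two squared errors add. ∎

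The second estimator need not query every level. It propagates the stored linearizations and samples only the remainders
$$R_{k,j}(u)=f_{k,j}(u)-f_{k,j}(\tilde u_{k-1})-f'_{k,j}(\tilde u_{k-1})(u-\tilde u_{k-1}).$$
A correction of this kind is used for a single inner map in [27].

We use the following standard fact. If $Z$ is Poisson with mean $a$, and $X_1,X_2,\dots$ are independent copies of $X$, independent of $Z$, then

$$
\mathbb E\Big[\frac1a\sum_{l\le Z}X_l\Big]=\mathbb EX,\qquad \operatorname{Var}\Big[\frac1a\sum_{l\le Z}X_l\Big]=\frac{\mathbb E\|X\|^2}a.\tag{3.3}
$$

For $b\ge1$, let the independent batches $\mathcal A_k,\mathcal B_k$ now have Poisson sizes with mean $b_k=bL_k/\Lambda$. Starting again from $u_0=x$ and $v_p=1$, compute

$$
\begin{aligned}
u_k&=\Pi_k\Big[\tilde u_k+J_k(u_{k-1}-\tilde u_{k-1})+\frac1{b_k}\sum_{j\in\mathcal A_k}R_{k,j}(u_{k-1})\Big],\\
v_{k-1}&=\Pi\Big[J_k^\top v_k+\frac1{b_k}\sum_{j\in\mathcal B_k}\big(f'_{k,j}(u_{k-1})-f'_{k,j}(\tilde u_{k-1})\big)^\top v_k\Big].
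\end{aligned}\tag{3.4}
$$

Here $\Pi_k$ projects onto the ball of radius $r$ about $\tilde u_k$, and $\Pi$ projects onto the unit ball. The sums are omitted if $L_k=0$.

**Lemma 3.3.** *The recursion (3.4) uses $O(b)$ calls in expectation, and $\mathbb E\|v_0-\nabla f(x)\|^2\le4\Lambda^2r^2/\sqrt b$.*

*Proof.* The cost follows from $\sum_kb_k=b$.

By (3.3), the first bracket has conditional mean $f_k(u_{k-1})$ and conditional variance at most $(L_kr^2/2)^2/b_k=L_k\Lambda r^4/(4b)$. The ball of $\Pi_k$ contains $\phi_k(x)$, so projecting does not increase the error. Summing over levels gives $\mathbb E\|u_k-\phi_k(x)\|^2\le\Lambda^2r^4/(4b)$. Since $\min\{2,a\}^2\le2a$, Lemma 3.1 yields
$$\mathbb E\|\bar v_0-\nabla f(x)\|^2\le2\sum_kL_k\,\mathbb E\|u_{k-1}-\phi_{k-1}(x)\|\le\Lambda^2r^2/\sqrt b.$$

The second bracket has conditional mean $f'_k(u_{k-1})^\top v_k$ and conditional variance at most $L_k^2r^2/b_k=L_k\Lambda r^2/b$. The unit ball contains $\bar v_{k-1}$. The same summation gives $\mathbb E\|v_0-\bar v_0\|^2\le\Lambda^2r^2/b$. Now use $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$. ∎

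We remove the bias by the randomized multilevel device of [19], which was applied to compositions in [3].

**Lemma 3.4.** *There is an estimator $\mathcal G(x,\tilde x)$ of expected cost $O(\omega)$ such that*
$$\mathbb E\,\mathcal G(x,\tilde x)=\nabla f(x),\qquad\operatorname{Var}\mathcal G(x,\tilde x)\le\Lambda^2\|x-\tilde x\|^2.$$

*Proof.* Let $\hat g_0=\nabla f(\tilde x)$ and $\hat g_I=\nabla f(x)$. The latter costs $N\le2^I$ calls. For $0<i<I$, let $\hat g_i$ be the vector $v_0$ computed with $b=2^i$. We use (3.1) if $pI^2\le\sqrt N$, and (3.4) otherwise.

For $1\le i\le I$, independently draw a Poisson number, with mean $a_i$, of independent copies of $\hat g_i-\hat g_{i-1}$. Call their sum $Y_i$, and set $\mathcal G=\hat g_0+\sum_iY_i/a_i$. By (3.3), $\mathcal G$ is unbiased and has variance $\sum_i\mathbb E\|\hat g_i-\hat g_{i-1}\|^2/a_i$.

The error bounds of Lemmas 3.2 and 3.3 also hold for $i=0$ and $i=I$.

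- With (3.1), we have $\mathbb E\|\hat g_i-\hat g_{i-1}\|^2\le36\cdot2^{-i}\Lambda^2r^2$. Choose $a_i=36I\,2^{-i}$. The variance is at most $\Lambda^2r^2$, and the cost is $O(\sum_ia_ip2^i)=O(pI^2)$.
- With (3.4), we have $\mathbb E\|\hat g_i-\hat g_{i-1}\|^2\le20\cdot2^{-i/2}\Lambda^2r^2$. Choose $a_i=130\cdot2^{(I-3i)/4}$. Since $\sum_{i\le I}2^{(i-I)/4}<6.5$, the variance is at most $\Lambda^2r^2$. The cost is $O(\sum_ia_i2^i)=O(2^{I/2})=O(\sqrt N)$. ∎

Both convergence proofs use the next identity.

**Lemma 3.5.** *If $\nu>0$ and $z^+-z=\theta(x-z^+)-\frac\theta\nu g$, then*
$$
\tfrac{\nu(1+\theta)}2\|z^+-x^*\|^2-\tfrac\nu2\|z-x^*\|^2=\tfrac{\theta\nu}2\big(\|x-x^*\|^2-\|x-z^+\|^2\big)-\theta\langle g,z^+-x^*\rangle-\tfrac\nu2\|z^+-z\|^2 .
$$

*Proof.* Take the inner product of the hypothesis with $\nu(z^+-x^*)$, and expand both $\langle z^+-z,z^+-x^*\rangle$ and $\langle x-z^+,z^+-x^*\rangle$ into squared norms. ∎

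## 4 Convergence results of the heavy-ball method

We use the standard energy of accelerated dynamics; see [22].

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, with any $\kappa>0$, and let*
$$0<\theta\le\tfrac14\min\{1/\kappa,\ q,\ (q/\kappa)^{2/3}\}.$$
*Then Algorithm 1 satisfies $\mathbb EH(x_t)-H^*\le2(1+\theta/2)^{-t}\,(H(x_0)-H^*)$.*

*Proof.* Define
$$d_t=x_{t+1}-x_t,\qquad z_t=x_t+d_{t-1}/\theta,\qquad E_t=H(x_t)-H^*+\tfrac\mu2\|z_t-x^*\|^2 .$$
Step 2 provides $s\in\partial h(x_{t+1})$ with $(1+2\theta)d_t=d_{t-1}-\frac{\theta^2}\mu(g_t+s)$. Equivalently,
$$d_t=\theta(z_{t+1}-x_{t+1}),\qquad z_{t+1}-z_t=\theta(x_{t+1}-z_{t+1})-\tfrac\theta\mu(g_t+s).$$

Let $\zeta=\nabla f(x_{t+1})+s$ and $e_t=g_t-\nabla f(x_t)$, so that $\|g_t+s-\zeta-e_t\|\le\Lambda\|d_t\|$. Smoothness of $f$ and convexity of $h$ give
$$H(x_{t+1})-H(x_t)\le\langle\zeta,d_t\rangle+\tfrac\Lambda2\|d_t\|^2 .$$
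Add Lemma 3.5 with $\nu=\mu$ and $x=x_{t+1}$. The terms containing $\zeta$ combine into $-\theta\langle\zeta,x_{t+1}-x^*\rangle$, which we bound by (2.2). We also have
$$-\theta\langle e_t,z_{t+1}-z_t\rangle-\tfrac\mu2\|z_{t+1}-z_t\|^2\le\tfrac{\theta^2}{2\mu}\|e_t\|^2 .$$
The result is
$$
(1+\theta)E_{t+1}-E_t\le-\Big(\frac\mu{2\theta}-\frac\Lambda2\Big)\|d_t\|^2+\theta\Lambda\|d_t\|\|z_{t+1}-x^*\|-\theta\langle e_t,z_t-x^*\rangle+\frac{\theta^2}{2\mu}\|e_t\|^2 .
$$

The second term on the right is at most $\frac\theta2E_{t+1}+\frac{\theta\Lambda^2}\mu\|d_t\|^2$. Since $\theta\le1/(4\kappa)$, we have $\frac\Lambda2+\frac{\theta\Lambda^2}\mu\le\frac\mu{4\theta}$. With $r_t=\|x_t-\tilde x_t\|$, Lemma 3.4 therefore gives

$$
(1+\tfrac\theta2)\,\mathbb EE_{t+1}\le\mathbb EE_t-\frac\mu{4\theta}\mathbb E\|d_t\|^2+\frac{\theta^2\Lambda^2}{2\mu}\mathbb Er_t^2 .\tag{4.1}
$$

By Step 3 and Young's inequality,

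$$
\mathbb Er_{t+1}^2\le(1-q)\,\mathbb E\big[(1+\tfrac q2)r_t^2+(1+\tfrac2q)\|d_t\|^2\big]\le(1-\tfrac q2)\mathbb Er_t^2+\tfrac2q\mathbb E\|d_t\|^2 .\tag{4.2}
$$

Let $a=2\theta^2\Lambda^2/(\mu q)$. The conditions on $\theta$ imply
$$(1+\tfrac\theta2)(1-\tfrac q2)\le1-\tfrac q4,\qquad(1+\tfrac\theta2)\frac{2a}q\le\frac{5\theta^2\Lambda^2}{\mu q^2}\le\frac\mu{4\theta}.$$
Adding $(1+\frac\theta2)a$ times (4.2) to (4.1) now yields
$$(1+\tfrac\theta2)\,\mathbb E[E_{t+1}+ar_{t+1}^2]\le\mathbb E[E_t+ar_t^2].$$
Finally, $r_0=0$, and $E_0\le2(H(x_0)-H^*)$ by (2.3). ∎

An iteration costs $O(\omega+qN)=O(\omega)$ calls. Taking the largest admissible $\theta$ gives the following bound.

**Corollary 4.1.** *Algorithm 1 finds a stochastic $\varepsilon$-solution with complexity*
$$O\Big(\big(N+\omega\kappa+\omega^{1/3}(N\kappa)^{2/3}\big)\log\frac{2\Delta}\varepsilon\Big).$$

## 5 Convergence results of the accelerated proximal point method

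Let $\mathcal M(x)$ and $P(x)$ be the minimum value and the minimizer of $H+\frac\lambda2\|\cdot-x\|^2$. This function is $\lambda/2$-strongly convex because $\lambda\ge2\rho$. For a closed $\rho$-weakly convex $H$ and $\lambda>\rho$, the Moreau envelope $\mathcal M$ is continuously differentiable, with $\nabla\mathcal M(x)=\lambda(x-P(x))$; see [5]. Clearly $H^*\le\mathcal M\le H$.

The next lemma is a strongly star-convex version of [16, Proposition 2].

**Lemma 5.1.** *For every $x$, we have $\langle\nabla\mathcal M(x),x-x^*\rangle\ge\mathcal M(x)-H^*+\frac\mu4\|x-x^*\|^2$.*

*Proof.* Write $P=P(x)$. By optimality, $\lambda(x-P)\in\nabla f(P)+\partial h(P)$. Applying (2.2) at $P$ shows that the left side is at least
$$H(P)-H^*+\tfrac\mu2\|P-x^*\|^2+\lambda\|x-P\|^2=\mathcal M(x)-H^*+\tfrac\mu2\|P-x^*\|^2+\tfrac\lambda2\|x-P\|^2 .$$
Now use $\lambda\ge\mu$. ∎

**Theorem 5.1.** *Under Assumptions 2.1–2.3, Algorithm 2 satisfies $\mathbb EH(y_s)-H^*\le2(1+\vartheta/2)^{-s}\Delta$.*

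*Proof.* Let $E_s=H(y_s)-H^*+\frac\mu4\|z_s-x^*\|^2$, and condition on $(y_s,z_s)$. Put
$$g=\nabla\mathcal M(x),\qquad e=\lambda(x-y_{s+1})-g,\qquad\Gamma=H(y_{s+1})+\tfrac\lambda2\|y_{s+1}-x\|^2-\mathcal M(x).$$

*The subproblem.* Up to an additive constant, the model minimized in Step 2 exceeds the subproblem objective by an amount between $0$ and $\Lambda\|y-x\|^2$. So the subproblem gap at $y^\circ$ is at most $\Lambda\|g\|^2/\lambda^2$.

The subproblem has condition number $2\Lambda/\lambda\le2/\sqrt q$, so $\theta=q/8$ is admissible in Theorem 4.1. Step 3 therefore reduces the expected gap by a factor of at least $32\kappa$. This gives the first inequality below, and strong convexity gives the second:

$$
\mathbb E[\Gamma\mid x]\le\frac{\mu\|g\|^2}{32\lambda^2}\le\frac\vartheta{8\lambda}\|g\|^2,\qquad\|e\|^2\le4\lambda\Gamma .\tag{5.1}
$$

Since $\|g+e\|^2\ge\frac12\|g\|^2-\|e\|^2$, it follows that

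$$
H(y_{s+1})=\mathcal M(x)+\Gamma-\frac{\|g+e\|^2}{2\lambda}\le\mathcal M(x)-\frac{\|g\|^2}{4\lambda}+3\Gamma .\tag{5.2}
$$

*The coupling.* The density of $\tau$ is $\frac1\vartheta(1-t)^{1/\vartheta-1}$, and $z_s-x=(1-\tau)(z_s-y_s)$. Hence

$$
\mathbb E\mathcal M(x)-\mathcal M(y_s)=\int_0^1(1-t)^{1/\vartheta}\langle\nabla\mathcal M(y_s+t(z_s-y_s)),z_s-y_s\rangle\,dt=\vartheta\,\mathbb E\langle g,z_s-x\rangle .\tag{5.3}
$$

*The energy.* Apply Lemma 3.5 to Step 4, with $\nu=\mu/2$, step $\vartheta$ and vector $g+e$. Use the two bounds
$$
\begin{aligned}
-\vartheta\langle g,z_{s+1}-z_s\rangle-\tfrac\mu4\|z_{s+1}-z_s\|^2&\le\frac{\vartheta^2}\mu\|g\|^2=\frac{\|g\|^2}{16\lambda},\\
-\vartheta\langle e,z_{s+1}-x^*\rangle-\tfrac{\vartheta\mu}8\|z_{s+1}-x^*\|^2&\le\frac{2\vartheta}\mu\|e\|^2\le\frac\Gamma{2\vartheta}.
\end{aligned}
$$
Write the remaining inner product as $\langle g,z_s-x\rangle+\langle g,x-x^*\rangle$, and apply (5.3) and Lemma 5.1. As $\mathcal M(y_s)\le H(y_s)$, we obtain
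$$
(1+\vartheta)\,\mathbb E[\mathcal M(x)-H^*]+(1+\tfrac\vartheta2)\tfrac\mu4\mathbb E\|z_{s+1}-x^*\|^2\le E_s+\mathbb E\Big[\frac{\|g\|^2}{16\lambda}+\frac\Gamma{2\vartheta}\Big].
$$
We may lower $1+\vartheta$ to $1+\vartheta/2$ because $\mathcal M\ge H^*$. Inserting (5.2), and using $\vartheta\le\frac14$ and then (5.1), we get
$$(1+\tfrac\vartheta2)\,\mathbb EE_{s+1}\le E_s+\mathbb E\Big[-\frac{3\|g\|^2}{16\lambda}+\frac{3\Gamma}{2\vartheta}\Big]\le E_s .$$
By (2.3), $E_0\le2\Delta$. ∎

Each outer iteration costs $O(N\log(2\kappa))$ calls, which gives the next bound.

**Corollary 5.1.** *Algorithm 2 finds a stochastic $\varepsilon$-solution with complexity*
$$O\Big(\big(N+\omega^{1/4}N^{3/4}\sqrt\kappa+N\sqrt{\rho/\mu}\,\big)\log(2\kappa)\log\frac{2\Delta}\varepsilon\Big).$$

*Proof of the upper bound in Theorem 2.1.* If $N\sqrt{\rho/\mu}\le\omega^{1/3}(N\kappa)^{2/3}$, use Corollary 5.1. Otherwise, $\rho\le\Lambda$ implies $\kappa\le(N/\omega)^2$. Then $\omega\kappa\le\omega^{1/3}(N\kappa)^{2/3}$, and we use Corollary 4.1. In both cases, substitute $\omega\le\bar pI^2$. ∎

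## 6 Treating convex problems without strong convexity

**Theorem 6.1.** *Let Assumption 2.2 hold and let $H$ be convex. Suppose that $\|x_0-x^*\|\le D$ for a minimizer $x^*$, and that $\varepsilon\le\Lambda D^2$. Then a stochastic $\varepsilon$-solution can be found with complexity*
$$O\Big(\Big(N+\omega^{1/4}N^{3/4}\sqrt{\Lambda D^2/\varepsilon}\Big)\log\frac{2\Lambda D^2}\varepsilon\,\log\frac{4\Delta}\varepsilon\Big).$$

*Proof.* Add $\frac\varepsilon{2D^2}\|x-x_0\|^2$ to $h$. This raises the optimal value by at most $\varepsilon/2$ and does not raise the initial gap. Apply Corollary 5.1 with $\mu=\varepsilon/D^2$, $\rho=0$ and accuracy $\varepsilon/2$. ∎

For $p=2$, the corresponding bound in [24] is $N\log\frac1\varepsilon+\varepsilon^{-2.5}$.

## 7 Lower complexity bounds

An algorithm may randomize and may choose components and query points adaptively. It knows $h$ and all problem constants. Fix $p\ge2$ and $n\ge1$, and put
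$$N=pn,\qquad\bar n=N/\bar p=\max\{n,\sqrt N\}.$$
Consider the instances, in any dimension, that have $n_k=n$ for all $k$, satisfy Assumptions 2.1–2.3 with the constant (2.1) at most $\Lambda$, and have $x_0=0$ and $H(0)-H^*\le\Delta$.

**Theorem 7.1.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) An algorithm that returns a stochastic $(\Delta/2)$-solution on all these instances needs $c_1(N+\bar p^{1/4}N^{3/4}\sqrt\kappa)$ calls on one of them. This remains true if we require that $h$ is $\mu$-strongly convex and $f$ is convex on $\operatorname{dom}h$.*

*(b) Let $W=\min\{(\kappa/\sqrt{\bar n})^{2/3},\sqrt{\rho/\mu}\}\ge c_2$. An algorithm that returns a stochastic $(\Delta/\log_2^5W)$-solution on all these instances needs $c_1NW/\log_2^{c_2}W$ calls on one of them.*

The last term of $\mathcal T$ equals $NW$, and $W\le\sqrt\kappa$. So Theorem 7.1 gives the lower bound in Theorem 2.1.

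Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\ge1$ on $[\frac14,\frac34]$.

**Definition 3.** Partition $\{1,\dots,T\}$ into *chains* of $M$ indices, and divide each chain into an ordered sequence of *pools*. A pool is *light* for $\xi\in\mathbb R^T$ if at most a fraction $1/32$ of its coordinates are nonzero. The point $\xi$ is *unfinished* if the last pool of every chain is light.

A *core* of length $M$ with parameters $\beta,\ell,\delta>0$ consists of a function $\psi:\mathbb R^T\to\mathbb R$ and a map of *keys* $\eta:\mathbb R^T\to[0,1]^T$ such that:

- **(K1)** $\|\nabla\psi\|\le\beta$ and $\|\eta'\|\le\ell$. Moreover, $\psi$ is $\beta/\delta$-smooth and $\eta$ is $\ell^2$-smooth.
- **(K2)** If $|\xi_i|\le\delta$, then $\partial_i\eta(\xi)=0$. If in addition $\eta_i(\xi)<1$, then $\partial_i\psi(\xi)=0$.
- **(K3)** At an unfinished point, each pool has at most three positive keys, and a pool that directly follows a light pool has none.

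We write $\psi_{\rm u}$ for the infimum of $\psi$ over unfinished points.

The next lemma turns a core into a composition. Flat regions and random embeddings are standard tools [23, 4], and hidden information is spread over all components in [17]. Here the inner levels carry shares of each key, and the outer function checks them.

**Lemma 7.1.** *Given a core and $\mu_0>0$, there are a dimension $d$, a ball $X\subset\mathbb R^d$ about the origin, and a finite family of instances with the following properties.*

1. *In each instance, $h=\frac{\mu_0}2\|\cdot\|^2$ on $X$ and $h=+\infty$ elsewhere. On $X$ we have $f(x)=\psi(x_\pi)$, where $x_\pi$ lists $T$ distinct coordinates of $x$. Also $H^*=\min_\xi\{\psi(\xi)+\frac{\mu_0}2\|\xi\|^2\}$.*
2. *Assumption 2.2 holds, and the constant (2.1) is $O\big(\beta(1/\delta+\ell\sqrt{\bar n})\big)$.*
3. *If an algorithm makes at most $NM/4000$ calls in expectation on each instance, then its expected error on some instance is at least $\frac45(\psi_{\rm u}-H^*-0.01)$.*

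*Proof.* **Construction.** Put
$$p'=p-1,\qquad K=\ell\sqrt{\bar n},\qquad\alpha=\frac{\sqrt{n/p'}}K,\qquad\delta'=\min\{\delta/2,1/K\}.$$
Let $\chi_0(v)=1-\chi(\|v\|/r_0-1)$ for a large radius $r_0$, and let $X$ have radius $r_0/2$. Draw independent uniform injections $\pi:\{1,\dots,T\}\to\{1,\dots,d\}$ and $\pi_k:\{1,\dots,T\}\times\{1,\dots,n\}\to\{1,\dots,d\}$ for $k\le p'$. Write $\xi=x_\pi$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors.

Level $k\le p'$ keeps its input and appends a block in $\mathbb R^d$:
$$f_{k,j}(x,y^1,\dots,y^{k-1})=\Big(x,y^1,\dots,y^{k-1},\ \alpha\chi_0(x)\sum_i\eta_i(\xi)\,\mathbf e_{\pi_k(i,j)}\Big).$$
The $p'n$ entries $y^k_{\pi_k(i,j)}$ are the *shares* of the index $i$. For $w=(x,y^1,\dots,y^{p'})$, define
$$
\mathrm{dec}_i(w)=\chi\Big(\frac2{p'n}\sum_{k,j}\chi\Big(\frac{2n}\alpha y^k_{\pi_k(i,j)}-1\Big)-1\Big),\qquad\hat\xi_i=\xi_i-(1-\mathrm{dec}_i(w))\,\tau(\xi_i),
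$$
where $\tau(t)=t\,(1-\chi(|t|/\delta'-1))$. All outer components equal $\chi_0(w)\psi(\hat\xi)$.

**The objective.** Let $x\in X$. For large $r_0$, all cutoffs equal one in the evaluation of $f(x)$, and every share of $i$ equals $\alpha\eta_i(\xi)/n$. If $\eta_i(\xi)=1$, then $\mathrm{dec}_i=1$. So $\hat\xi_i\ne\xi_i$ is possible only if $\eta_i(\xi)<1$ and $|\xi_i|\le\delta$, and then $\hat\xi_i$ lies between $0$ and $\xi_i$.

By (K2), first $\eta$ and then $\psi$ are constant on the segment from $\xi$ to $\hat\xi$. Thus $f(x)=\psi(\xi)$. Enlarging $r_0$ so that $X$ contains an embedded minimizer proves claim 1.

**The constants.** The argument of the outer $\chi$ in $\mathrm{dec}_i$ has gradient norm $O(\sqrt{n/p'}/\alpha)=O(K)$. Its Hessian is diagonal, with entries $O(n/(p'\alpha^2))=O(K^2)$. Also $|\tau|\le2\delta'$, $|\tau'|=O(1)$ and $|\tau''|=O(1/\delta')$. Hence each $\hat\xi_i$ has gradient norm $O(1)$ and Hessian norm $O(1/\delta')$.

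Different $\hat\xi_i$ depend on disjoint sets of variables. So $\psi(\hat\xi)$ is $O(\beta)$-Lipschitz and $O(\beta/\delta')$-smooth.

The first two derivatives of $\chi_0$ are $O(1/r_0)$ and $O(1/r_0^2)$. On its support, $|\psi(\hat\xi)|\le|\psi(0)|+2\beta r_0$, and always $\|\eta\|\le\sqrt T$. For large $r_0$, the cutoffs therefore change our bounds only by constant factors. We may take
$$B_p=O(\beta),\qquad L_p=O(\beta/\delta'),$$
and, for $k\le p'$,
$$B_k^2=1+O(\alpha^2\ell^2)=1+O(1/p'),\qquad L_k=O(\alpha\ell^2).$$
Then $\gamma_{p'}=O(1)$. Since $p'n\le\bar n^2$, we also have $p'\alpha\ell^2=\ell\sqrt{p'n/\bar n}\le K$. Substitution into (2.1) proves claim 2.

**A simulation.** We run the algorithm against a simulator that discloses the random positions gradually. Let $\mathcal K$ be the set of indices $i$ for which $\pi(i)$ has been disclosed. Let $\xi^{\mathcal K}$ agree with $\xi$ on $\mathcal K$ and vanish elsewhere.

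- At a query to $f_{k,j}$ with $k\le p'$, the simulator discloses $\pi_k(i,j)$ for every $i$ with $\eta_i(\xi^{\mathcal K})>0$. It answers with $\eta(\xi^{\mathcal K})$ in place of $\eta(\xi)$. It then discloses $\pi(i)$ for each $i$ that has more than half of its shares disclosed.
- At an outer query, it answers with every undisclosed variable in $\psi(\hat\xi)$ replaced by zero.

A vanishing key has zero gradient, since keys are nonnegative. So the simulated values and Jacobians depend only on disclosed positions. Given the simulated history, each undisclosed position is therefore uniform over at least $d-Tn$ places.

Let $\delta''=\min\{\delta',\alpha/(2n),0.01/(\beta\sqrt T)\}$. A query *hits* if the argument of its cutoff has norm below $2r_0$ and has an entry of size at least $\delta''$ at an undisclosed position. We treat the output in the same way. Such a vector has at most $4r_0^2/\delta''^2$ entries of that size. By a union bound, for large $d$ the probability of a hit within $NM/400$ queries and the output is at most $1/10$.

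Without a hit, the simulated answer is the true one. For inner queries this follows from (K2). For outer queries, the undisclosed shares contribute zero near the query point. For $i\notin\mathcal K$ we then have $\mathrm{dec}_i=0$ and $\tau(\xi_i)=\xi_i$, so $\hat\xi_i=0$ there.

**Counting.** The *frontier* of a chain is its first pool that has at most a fraction $1/32$ of its indices in $\mathcal K$. As long as every chain has a frontier, no share in a pool beyond a frontier is disclosed. This follows by induction: the frontier and all later pools are light for $\xi^{\mathcal K}$, so $\xi^{\mathcal K}$ is unfinished and (K3) applies.

By (K3), a query discloses at most three shares in each frontier. A frontier of size $m$ is passed only after more than $(m/32)(p'n/2)$ of its shares have been disclosed. So every chain still has a frontier after any number of queries up to $Mp'n/192$, which exceeds $NM/400$.

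By Markov's inequality, the true run exceeds $NM/400$ calls with probability at most $1/10$. So with probability at least $4/5$ it coincides with a simulated run that has no hit and ends with $\xi^{\mathcal K}$ unfinished. The output then either lies outside $X$ or has
$$H\ge\psi(\xi)\ge\psi(\xi^{\mathcal K})-0.01\ge\psi_{\rm u}-0.01 .$$
Averaging over the injections proves claim 3. ∎

Rescaling $x$ and $H$ preserves $\Lambda/\mu$ and $\rho/\mu$, and it lets us prescribe $\mu$ and $\Delta$. It remains to supply suitable cores.

*Proof of Theorem 7.1(a).* We use a smoothed Nemirovski function; compare [8]. Take one chain of singleton pools, with $T=M$, $\delta=1/(50M)$ and $\mu_0=1/M$. Let
$$
\psi(\xi)=\max_{w\ge0,\ \sum_iw_i=1}\Big\{-\sum_iw_i(\xi_i+4i\delta)-\frac\delta2\|w\|^2\Big\},\qquad\eta_1=1,\qquad\eta_i=\chi(\xi_{i-1}/\delta-1)\quad(i\ge2).
$$
The function $\psi$ is convex and $1/\delta$-smooth, and its gradient is minus the maximizer $w$. So (K1) holds with $\beta=1$ and $\ell=O(M)$. Condition (K3) and the first part of (K2) are immediate.

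If $|\xi_i|\le\delta$ and $\eta_i<1$, then $\xi_i-\xi_{i-1}+4\delta>\delta$. Moving weight from $i$ to $i-1$ would increase the maximand. Hence $w_i=0$, which completes (K2).

An unfinished point has $\xi_M=0$, so $\psi_{\rm u}\ge-0.09$. Evaluating at $\xi=\mathbf 1$ gives $H^*\le-0.5$, and using the uniform $w$ gives $H^*\ge-0.59$. Also $\psi(0)\le0$. So the initial gap is at most $0.6$, while the error in Lemma 7.1 is at least $0.32$.

The condition number is $O(M^2\sqrt{\bar n})$. If $\kappa/\sqrt{\bar n}$ exceeds a large constant, we can take $M=\Omega(\sqrt\kappa\,\bar n^{-1/4})$. This gives the bound $\Omega(\bar p^{1/4}N^{3/4}\sqrt\kappa)$, which is then also $\Omega(N)$.

Otherwise it suffices to prove the bound $\Omega(N)$. Take $T=M=1$, $\psi(\xi)=-\xi$, $\eta=1$ and $\mu_0=1$. This is a core with $\beta=1$ for all $\ell,\delta>0$, so the constant in claim 2 can be made arbitrarily small. The initial gap is $1/2$, and the error exceeds $1/4$. ∎

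**Remark 7.1.** Take $\Delta=2\varepsilon$ and $\mu=4\varepsilon/D^2$ in part (a). Then $\|x^*\|\le D$ by (2.3). So Theorem 6.1 is also optimal up to logarithms when $\varepsilon\le\Lambda D^2/4$.

Without convexity, the keys can be made to vary much more slowly. The next lemma is proved in the appendix.

**Lemma 7.2.** *There is an absolute constant $c$ such that, for every large integer $R$, there are a core of length $M=4^R$, a number $\mu_0>0$ and a point $\xi^*$ with the following properties:*
$$\beta\le R^c,\qquad\ell\le R^c\sqrt M,\qquad\max\{1/\delta,1/\mu_0\}\le R^cM,$$
$$\nabla\psi(\xi^*)=-\mu_0\xi^*,\qquad\psi(\xi^*)=\mu_0\|\xi^*\|^2=1,\qquad\psi_{\rm u}\ge3,\qquad\psi(0)\le R^5,$$
$$\psi(\xi)+\langle\nabla\psi(\xi),\xi^*-\xi\rangle\le\psi(\xi^*)\quad\text{for all }\xi.\tag{7.1}$$

*Proof of Theorem 7.1(b).* By (7.1), the quotient $(\psi(\xi^*+tv)-\psi(\xi^*))/t$ is nondecreasing in $t>0$. Hence $\psi$ satisfies the inequality of Definition 2 about $\xi^*$ with modulus zero, and it lies above its tangent plane at $\xi^*$. Since $h$ is $\mu_0$-strongly convex and $\nabla\psi(\xi^*)=-\mu_0\xi^*$, the instances of Lemma 7.1 satisfy Assumption 2.1, with $H^*=3/2$.

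They are $\beta/\delta$-weakly convex, and $\beta/(\delta\mu_0)\le R^{3c}M^2$. Their condition number is $O(R^{3c}(M^2+M^{3/2}\sqrt{\bar n}))$.

Choose the largest $R$ with $R^{c'}4^R\le W$, where $c'$ is a sufficiently large constant. The first ratio is then at most $W^2\le\rho/\mu$. The condition number is at most $\frac12(W^2+W^{3/2}\sqrt{\bar n})\le\kappa$. The initial gap is at most $R^5\le\log_2^5W$, and the error in Lemma 7.1 exceeds $1$. Finally, $M=\Omega(W/\log_2^{c'}W)$. ∎

## 8 Conclusions

We have determined the oracle complexity of (1.1), up to logarithmic factors, as a function of the depth, the number of components, the condition number and the weak convexity modulus. For strongly convex problems it is $N+\bar p^{1/4}N^{3/4}\sqrt\kappa$. Relaxing convexity to star-convexity adds $\min\{\bar p^{1/3}(N\kappa)^{2/3},N\sqrt{\rho/\mu}\}$.

The results have some limits. The lower bounds use high dimensions and equal level sizes, and they do not contain the factor $\log(\Delta/\varepsilon)$. Optimality refers to the constant $\Lambda$, which can exceed the actual smoothness constant of a particular $f$. Finally, products with stored Jacobians are not oracle calls, so the estimator (3.4) saves time only when evaluating the components is the dominant cost.

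## Appendix A. Proof of Lemma 7.2

We write $a\preceq b$ if $a\le R^{O(1)}b$. Set
$$T=(R+1)M,\qquad C=R^3,\qquad\Xi=R^5,\qquad\xi^*=\Xi\mathbf 1,\qquad\mu_0=\frac1{T\Xi^2}.$$
Chain $r\in\{0,\dots,R\}$ has pools of $m_r=4^r$ consecutive indices. Let $\delta_r=1/(C^2m_r)$ and $\delta=\delta_R$. Define the derivative
$$\mathcal D=\sum_i(1-\xi_i/\Xi)\,\partial_i .$$
Then (7.1) reads $\psi+\Xi\,\mathcal D\psi\le1$. The factor $1-\xi_i/\Xi$ lies in $[\frac12,2]$ for $-1\le\xi_i\le3R+1$.

The idea is that the coordinates moving towards $\xi^*$ drive a common clock. When about $m_r$ of them move, the clock sweeps through a pool of chain $r$ and opens a few keys at a time.

**Step 1: the clock.** Let
$$\sigma(t)=\chi(8C^2t-1)\,e^{-t}\,(1-\chi(t-3R)),\qquad Q=\sum_i\sigma(\xi_i),\qquad U=\sum_i\int_0^{\xi_i}\sigma,\qquad S=\mathcal DU.$$
Then $0\le U\le T$, and

$$
Q/2\le S\le Q,\quad\mathcal DQ\ge-Q-O(1),\quad\|\nabla U\|^2\le Q,\quad\|\nabla Q\|^2\preceq Q,\quad\|\nabla^2U\|+\|\nabla^2Q\|\preceq1.\tag{A.1}
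$$

The bound on $\mathcal DQ$ uses $\sigma'\ge-\sigma-O(e^{-3R})$ and $T\le e^{3R}$. The bound on $\nabla Q$ uses the inequality $\sigma'^2\le2\sigma\sup|\sigma''|$, valid for nonnegative $C^2$ functions.

Put $\nu_r=1-\chi(64Q/m_r-1)$. By (A.1), $\mathcal D\nu_r\le O(1)$, and the gradient and Hessian of $\nu_r$ have norms $\preceq1$.

**Step 2: selecting pools.** Let $a_{r,c}$ be the average of $\chi(\xi_i-1)$ over pool $c\ge1$ of chain $r$. Set $a_{r,0}=1$, and write $a_{r,*}$ for the last pool. Define
$$
s_{r,c}=\chi(32a_{r,c-1}-2)\big(1-\chi(32a_{r,c}-3)\big),\qquad w_{r,c}=s_{r,c}\,\frac{e^{3Rs_{r,c}}}{\sum_{c'}e^{3Rs_{r,c'}}},\qquad J=\prod_r\big(1-\chi(32a_{r,*}-2)\big).
$$
Note that $\mathcal DJ\le0$.

Denote the fraction in $w_{r,c}$ by $\varpi_c$. The quantities $|\mathcal Ds_{r,c}|$, $\|\nabla s_{r,c}\|$ and $\|\nabla^2s_{r,c}\|$ are $O(1)$. So the corresponding quantities for $\ln\varpi_c$ are $O(R)$, $O(R)$ and $O(R^2)$. Since $\sum_c\varpi_c=1$,

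$$
\sum_cw_{r,c}\le1,\qquad\sum_c|\mathcal Dw_{r,c}|=O(R),\qquad\sum_c\big(\|\nabla w_{r,c}\|+\|\nabla^2w_{r,c}\|\big)\preceq1 .\tag{A.2}
$$

If $J>0$, each chain has a first pool with $a_{r,c}\le3/32$, and that pool has $s_{r,c}=1$. The entropy of $\varpi$ is at most $\ln M$. Hence

$$
\sum_cw_{r,c}\ge\max_cs_{r,c}-\frac{\ln M}{3R}\ge\frac12\qquad\text{if }J>0.\tag{A.3}
$$

**Step 3: the function.** Let $Z_r(t)=\int_t^\infty(1-\chi(|v|/\delta_r-4))\,dv$. Then $0\le Z_r\le10\delta_r$, and $Z_r'=-1$ on $[-4\delta_r,4\delta_r]$.

Put $\Phi_0(\varphi,t)=2CZ_0(t)$. For $r\ge1$ and $0\le\varphi<m_r$, put
$$
\Phi_r(\varphi,t)=\frac{\chi(\varphi)(1-\chi(\varphi/m_r))}{m_r}\,z+2C\chi'(\varphi)Z_r(t),\qquad z=1-\chi\Big(\frac t{\delta_r(1+\varphi)}-1\Big).
$$
This extends to a smooth function that is $m_r$-periodic in $\varphi$. For $i$ in chain $r$, let $\varphi_i=(CU-i)\bmod m_r$. Define
$$
Y_{r,c}=\sum_{i\in\text{pool }(r,c)}\Phi_r(\varphi_i,\xi_i),\qquad A=3+\frac CM(T-U)+\sum_r\nu_r\sum_cw_{r,c}Y_{r,c}.
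$$
Exactly one index in each pool has $\varphi_i<1$. So $0\le Y_{r,c}=O(1)$, and $3\le A\le\Xi$ for large $R$.

Define $l$ by $l(0)=2$ and $l'(t)=-\chi(t+2)(1-\chi(t-\Xi))/\Xi$. It is nonincreasing, takes values in $[0,3]$, is convex on $[-1,\infty)$, and has $l(\Xi)=1$. Set
$$
A_0=\frac1T\sum_il(\xi_i),\qquad V=C^2\max_{v\ge0,\ \|v\|\le1}\Big\{-\langle v,\xi+\delta\mathbf 1\rangle-\frac\delta2\|v\|^2\Big\},\qquad\psi=JA+(1-J)A_0+V .
$$
The function $V\ge0$ is convex and $C^2/\delta$-smooth. Its gradient is $-C^2v$, where $v$ is the projection of $(-\xi-\delta\mathbf 1)_+/\delta$ onto the unit ball.

Near $\xi^*$ we have $\psi=A_0$, so $\psi(\xi^*)=1$ and $\nabla\psi(\xi^*)=-\mu_0\xi^*$. At unfinished points $J=1$, so $\psi_{\rm u}\ge3$ and $\psi(0)\le\Xi$.

**Step 4: descent of $A$.** Call $\xi$ *regular* if $\xi_i\ge-2\delta$ for all $i$. Let $r\ge1$ and $m=m_r$, and suppose $\nu_r>0$, so that $S\le m$. Since $\mathcal D\varphi_i=CS$, the derivative $\mathcal D\Phi_r(\varphi_i,\xi_i)$ is a sum of five terms.

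1. The term containing $\mathcal Dz$ is nonpositive. Indeed, where $z$ varies we have $0<\xi_i\le2\delta_r(1+\varphi_i)$, and so $(1+\varphi_i)\,\mathcal D\frac{\xi_i}{1+\varphi_i}\ge\frac12-2\delta_rCm\ge0$.
2. Differentiating $\chi(\varphi)$ gives at most $C\chi'(\varphi_i)z$. This vanishes unless $\varphi_i<1$ and $\xi_i<4\delta_r$.
3. Differentiating $Z_r$ gives a nonpositive term, which is at most $-C\chi'(\varphi_i)$ when $|\xi_i|\le4\delta_r$. At regular points it offsets term 2.
4. Differentiating $\chi'(\varphi)$ gives $O(C^2m\delta_r)=O(1)$, and gives zero unless $\varphi_i<1$.
5. Differentiating $1-\chi(\varphi/m)$ gives a nonpositive term. It is at most $-CS/m^2$ when $m/4\le\varphi_i<3m/4$ and $\xi_i\le1/(4C^2)$.

Thus $\mathcal DY_{r,c}\le O(1)$ at regular points, and $\mathcal DY_{r,c}\le O(C)$ in general. Also $\mathcal DY_{0,c}\le0$. By (A.2) and the bound on $\mathcal D\nu_r$, each chain contributes at most $O(R)$ to $\mathcal DA$ at regular points. At all points, $\mathcal DA\le O(RC)$.

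Now let $\xi$ be regular with $J>0$. Suppose that $Q\le m_r/64$ and $w_{r,c}>0$. Then $a_{r,c}<1/8$, so fewer than $m_r/8$ coordinates of this pool are at least $2$. At most $e^2Q<m_r/8$ of them lie in $(1/(4C^2),2)$. Hence more than three quarters of the pool satisfy $\xi_i\le1/(4C^2)$. One of the following cases occurs.

- If $Q\le1/64$, then $\nu_0=1$, and $\mathcal DY_{0,c}\le-C$ whenever $w_{0,c}>0$.
- If $m_r/256<Q\le m_r/64$ for some $1\le r\le R$, then $\nu_r=1$ and $S\ge m_r/512$. Half of the phases in a pool lie in $[m_r/4,3m_r/4)$. Whenever $w_{r,c}>0$, the bound in term 5 therefore applies to at least $m_r/4$ indices, and $\mathcal DY_{r,c}\le O(1)-C/2048$.
- If $Q>M/64$, then $\mathcal D\big[\frac CM(T-U)\big]=-CS/M\le-C/128$. This term is nonpositive in the other two cases.

Together with (A.3), this gives $\mathcal DA\le O(R^2)-C/4096\le-1$ for large $R$.

**Step 5: proof of (7.1).** We have
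$$\psi+\Xi\mathcal D\psi=J(A+\Xi\mathcal DA)+(1-J)(A_0+\Xi\mathcal DA_0)+\Xi(A-A_0)\mathcal DJ+(V+\Xi\mathcal DV).$$
The third term is nonpositive because $A\ge3\ge A_0$. By convexity and $V(0)=0$, the fourth is at most $\Xi\sum_i\partial_iV\le0$.

At a regular point, the first term is nonpositive by Step 4. The second is at most $1$ by the convexity of $l$ on $[-1,\infty)$.

At any other point the maximizer $v$ has norm one, so the fourth term is at most $-\Xi C^2$. The first two terms sum to at most $O(\Xi RC)+3$. So the total is negative for large $R$.

**Step 6: the keys and conditions (K1)–(K3).** Let $b_0=1$. For $r\ge1$, let $b_r$ be the $m_r$-periodic extension of $\chi(\varphi+1)\chi(2-\varphi)$ from $[-1,m_r-1)$. For $i$ in pool $(r,c)$, define
$$
\tilde\eta_i=\chi(32a_{r,c-1}-1)\big(1-\chi(Q/m_r-1)\big)\,b_r(\varphi_i),\qquad\tilde J=\prod_{r'}\big(1-\chi(32a_{r',*}-1)\big),\qquad\eta_i=1-\tilde J(1-\tilde\eta_i).
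$$
In each pool, at most three of the $b_r(\varphi_i)$ have a nonzero value or derivative. At unfinished points $\tilde J=1$, and a light pool has $a_{r,c}\le1/32$. This proves (K3).

For (K2), let $|\xi_i|\le\delta$. Then $\partial_i$ annihilates $Q$, $U$, $V$, all $a_{r,c}$ and all factors $z$. Hence $\partial_i\eta=0$.

If also $\eta_i<1$, then $\tilde J>0$, and so $J=1$ near $\xi$. The only remaining contribution to $\partial_i\psi$ comes from $Z_r(\xi_i)$. It carries the factor $\nu_rw_{r,c}$, and for $r\ge1$ also the factor $\chi'(\varphi_i)$. If all these factors were nonzero, we would have $\tilde\eta_i=1$, a contradiction. So $\partial_i\psi=0$.

For (K1), direct differentiation gives
$$|\partial_t^a\partial_\varphi^b\Phi_r|\preceq\frac{m_r^{a-1}}{1+\varphi}\qquad(1\le a+b\le2,\ \ 0\le\varphi<m_r).$$
Over a pool, $\sum_i1/(1+\varphi_i)=O(R)$. On the set $Q\le2m_r$, which contains the support of $\nu_r$, the chain rule and (A.1) then give $\|\nabla Y_{r,c}\|\preceq1$ and $\|\nabla^2Y_{r,c}\|\preceq m_r$.

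The functions $J$, $\tilde J$, $A_0$ and $\frac CM(T-U)$ have values, gradients and Hessians of size $\preceq1$. With (A.2) and the properties of $V$, we conclude that $\|\nabla\psi\|\preceq1$ and that $\psi$ has smoothness constant $\preceq M\le1/\delta$.

Finally, (A.1) gives $\|\nabla\tilde\eta_i\|\preceq\sqrt{m_r}$ and $\|\nabla^2\tilde\eta_i\|\preceq m_r$ for $i$ in chain $r$. At any point, these derivatives vanish for all but $3M/m_r$ indices of that chain. Therefore
$$\sum_i\|\nabla\eta_i\|^2\preceq M,\qquad\sum_i\|\nabla^2\eta_i\|^2\preceq M^2 .$$
So (K1) holds with $\beta\preceq1$ and $\ell\preceq\sqrt M$. ∎
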